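\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\renewcommand{\cite}{\citet}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Dual divergences for the Cox model]{Dual divergences estimation for the Cox model and the price of an unknown baseline hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case cost of an unknown baseline hazard in robust estimation from right censored data. For any countable family of regression functions, a minimum dual divergence estimator computed on thinned risk sets has squared Hellinger loss at most $C\eta\log(e/\eta)$, where $\eta\le1$ is the usual sum of approximation error and complexity. The constant does not depend on the covariates, the relative risks, the baseline or the censoring times, and the model may be false. No estimator can improve the logarithm, although it disappears for bounded relative risks. We also characterize the divergences for which the bound holds.
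\end{abstract}
\maketitle

\section{Introduction}

Censored lifetimes are most often analyzed with the proportional hazards model of \cite{Cox}, because it leaves the baseline hazard unspecified. The partial likelihood removes this infinite dimensional parameter without smoothing, and it is asymptotically efficient when the model is correct, see \cite{Efron} and \cite{BHHW}. It is not robust. One subject with an aberrant covariate may dominate every risk set to which it belongs.

Dual divergence estimators were introduced by \cite{Keziou}, \cite{LV} and \cite{BK}, and their robustness was examined by \cite{TB} and \cite{AlM}. \cite{Cherfi} carried them over to parametric models for censored data, with the aim of obtaining robustness without estimating a density. He proved limit laws under the model and left the choice of the divergence open. We pursue the same aim in the Cox model, for a fixed sample size and arbitrary departures from the model.

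When the baseline is known, there is a standard benchmark. Give the candidates weights $\Delta$ with $\sum e^{-\Delta}\le1$, and let $\eta$ be the smallest value of the squared Hellinger distance to the truth plus $(\Delta+1)/n$. Estimators built from robust tests have squared Hellinger risk at most $C\eta$, with a universal constant, see \cite{LeCam}, \cite{Birge}, \cite{BBS} and \cite{BB}, and \cite{Sart} for hazard rates. To apply this theory to the Cox model one has to model the baseline too, and its complexity and approximation error then enter the bound.

The results which leave the baseline free are of another kind. The robust estimators of \cite{Bednarski} and \cite{Sasieni} are studied asymptotically and in fixed dimension. Risk bounds for the penalized or sieved partial likelihood are given by \cite{Letue}, \cite{Huang}, \cite{KN}, \cite{BS}, \cite{Zhong} and \cite{Ghosal}. Their constants depend on quantities such as a bound on the regression function, the probability of being at risk at the end of the study, or a restricted eigenvalue. To our knowledge, no bound with universal constants, valid in Hellinger neighborhoods of the model, has been published.

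We prove such a bound and show that it is sharp. With a completely unknown baseline, $\eta$ has to be replaced by
\[
\eta\log(e/\eta).
\]
The logarithm is due to the upper tails of the lifetimes. It disappears if the loss is measured up to any fixed quantile, or if the relative risks are bounded. Proportionality of the hazards matters here: in the proportional odds model we show that the risk can be of order $\sqrt{\eta/\log(e/\eta)}$ or larger.

Section \ref{S2} defines the loss and the estimator. The upper and lower bounds are stated in Section \ref{S3}. Section \ref{S4} deals with the choice of the divergence, and Section \ref{S5} with examples. The Appendix contains the proofs.

\section{Dual divergences for the Cox model}\label{S2}

We observe $Z_i=\min(X_i,y_i)$ and $\delta_i=\one\{X_i\le y_i\}$ for $i=1,\dots,n$, with $n\ge2$. All statements are conditional on the covariates $x_i$ and on the censoring times $y_i<\infty$. The estimator does not use $y_i$ when $\delta_i=1$. Our only assumption on the data is the following.
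\begin{enumerate}
\item[(R.0)] The lifetimes $X_1,\dots,X_n$ are independent and have densities.
\end{enumerate}
This covers random censoring which is independent of the lifetime given the covariates. We write $S_i$ and $\lambda_i$ for the survival function and the hazard rate of $X_i$, with $\lambda_i=0$ where $S_i=0$.

A regression function $f$ is identified with the vector $\theta=(f(x_1),\dots,f(x_n))$. A \emph{baseline} is any nonnegative locally integrable function $\mu$ on $[0,\infty)$, and $\Lambda(t)=\int_0^t\mu$. The Cox model states that $\lambda_i=e^{\theta_i}\mu$. We do not assume that it holds.

The squared Hellinger distance between two laws is $\frac12\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}P'})^2$. Let $H_t^2(\lambda,\lambda')$ be its value for the laws of $(X\wedge t,\one\{X\le t\})$ under the hazard rates $\lambda$ and $\lambda'$. The loss of $\theta\in\R^n$ is the profile Hellinger loss
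\begin{equation}\label{loss}
\ell(\theta)=\inf_\mu\frac1n\sum_{i=1}^nH^2_{y_i}\bigl(\lambda_i,e^{\theta_i}\mu\bigr)\in[0,1].
\end{equation}
For $L\ge1$, the loss $\ell_L(\theta)$ is defined in the same way, with $y_i$ replaced by
\[
y_i^L=y_i\wedge\inf\{t:S_i(t)\le e^{-L}\}.
\]
For instance, $\ell_3$ follows each subject up to about the $95\%$ quantile of its lifetime.

Let $\phi$ be of class $\mathcal C^2$ on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. Put
\[
\phi^\#(x)=x\phi'(x)-\phi(x)=\int_1^xz\phi''(z)\dd z .
\]
Under the model, a failure in a risk set $A$ is that of subject $i$ with probability $p^\theta_A(i)=e^{\theta_i}/\sum_{l\in A}e^{\theta_l}$. The dual criterion of \cite{BK} for these discrete laws, with escort parameter $\theta$, is
\begin{equation}\label{h}
h_A(\theta,\alpha,j)=\sum_{i\in A}p_A^\theta(i)\,\phi'\!\left(\frac{p_A^\theta(i)}{p_A^\alpha(i)}\right)-\phi^\#\!\left(\frac{p_A^\theta(j)}{p_A^\alpha(j)}\right).
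\end{equation}
When $j$ has law $p_A^\alpha$, its mean is the divergence $D_\phi(p_A^\theta,p_A^\alpha)$.

A bounded $\phi^\#$ limits the effect of a subject's own failure, but not its effect on the denominators of $p_A^\theta$ and $p_A^\alpha$. We therefore \emph{thin} the risk sets, separately for each pair $(\theta,\alpha)$.
\begin{itemize}
\item All subjects are active at time $0$. A subject becomes inactive when it is censored. Failures of inactive subjects are ignored.
\item When an active subject $j$ fails, let $A$ be the active set just before the failure, and record $(A,j)$. Draw $j'$ from $p_A^\theta$ and $j''$ from $p_A^\alpha$, independently. Remove $j$, $j'$ and $j''$, which need not be distinct, from the active set.
\end{itemize}
A subject who dominates a risk set is thus likely to be removed at once. The scheme is related to case-control sampling without reuse of controls, see \cite{Prentice}. Define
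\begin{equation}\label{T}
\widetilde T(\theta,\alpha)=\sum_{(A,j)\ \mathrm{recorded}}h_A(\theta,\alpha,j),\qquad
T(\theta,\alpha)=E\bigl[\widetilde T(\theta,\alpha)\mid \text{data}\bigr].
\end{equation}
The expectation is a finite average over the draws. Hence $T$ is a nonrandomized function of the $\delta_i$ and of the ranks of the $Z_i$.

Let $\Theta\subset\R^n$ be countable, with weights satisfying $\sum_{\theta\in\Theta}e^{-\Delta(\theta)}\le1$. For $\beta>0$, put
\[
\Upsilon(\theta)=\sup_{\alpha\in\Theta}\bigl[T(\theta,\alpha)-\beta\Delta(\alpha)\bigr]+\beta\Delta(\theta)\ \ge\ T(\theta,\theta)=0 .
\]
This way of penalizing a min-max criterion is taken from \cite{BB}. A \emph{minimum dual $\phi$-divergence estimator} is any measurable $\widehat\theta\in\Theta$ such that
\begin{equation}\label{est}
\Upsilon(\widehat\theta)\le\inf_{\Theta}\Upsilon+1 .
\end{equation}

\section{Finite sample properties}\label{S3}

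Let $\Psi(x)=x\log(e/x)$ for $0<x\le1$ and $\Psi(x)=1$ for $x\ge1$. This function is nondecreasing and concave. Write $\osc\theta=\max_i\theta_i-\min_i\theta_i$.

\subsection{Oracle inequality}
We need one condition on the divergence.
\begin{enumerate}
\item[(R.1)] $\int_0^\infty x\phi''(x)\dd x<\infty$, that is, $\phi^\#$ is bounded.
\end{enumerate}
It holds for Le Cam's divergence $\phi(x)=(x-1)^2/(x+1)$, for which $\phi^\#(x)=4x^2/(x+1)^2-1$.

\begin{theorem}\label{Th1}
Assume {\rm(R.0)} and {\rm(R.1)}. There is $\beta_0$, depending only on $\phi$, such that the following holds for $\beta\ge\beta_0$, with a constant $C$ depending only on $\phi$ and $\beta$. Let $u\ge1$ and
\[
\eta=\inf_{\theta\in\Theta}\Bigl[\ell(\theta)+\frac{\Delta(\theta)}n\Bigr]+\frac un .
\]
With probability at least $1-2e^{-u}$, every estimator \eqref{est} satisfies
\begin{equation}\label{main}
\ell(\widehat\theta)\le C\,\Psi(\eta)\qquad\text{and}\qquad
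\ell_L(\widehat\theta)\le CL\eta\quad\text{for all }L\ge1 .
\end{equation}
Moreover, for each $\theta\in\Theta$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{bounded}
\ell(\widehat\theta)\le Ce^{\osc\theta}\Bigl[\ell(\theta)+\frac{\Delta(\theta)+u}n\Bigr].
\end{equation}
\end{theorem}

Note that \eqref{bounded} involves the relative risks of the comparison vector only. The other candidates may be unbounded.

The main difficulty is that \eqref{main} asserts the existence of a baseline which fits well together with $\widehat\theta$, although no baseline need be estimable. If the $\theta_i$ are widely spread, different stretches of the baseline govern different small groups of subjects, and there are of order $n$ nuisance parameters. In the proof, a deterministic baseline is obtained as the pointwise median of a random Breslow-type intensity under a tilted law. It fits the early part of each lifetime, and a dilation of time extends the fit to the rest.

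\subsection{Lower bounds}
Integrating \eqref{main} in $u$ gives $E\ell(\widehat\theta)\le C\Psi(\eta)$ with $u=1$. The next result shows that $\Psi$ is the right function, both for the complexity term and for the approximation term.

\begin{theorem}\label{Th2}
There is a universal $c>0$ with the following properties. In each case the censoring times are equal and known, and $\widetilde\theta$ denotes an arbitrary estimator with values in $\R^n$.
\begin{enumerate}
\item[(i)] If $n$ is a multiple of $2k$, there is $\Theta$ with $2^k$ elements such that
\[
\inf_{\widetilde\theta}\ \sup E\ell(\widetilde\theta)\ge c\,\Psi(k/n),
\]
the supremum being over the laws $\lambda_i=e^{\theta_i}\mu$ with $\theta\in\Theta$ and $\mu$ a baseline.
\item[(ii)] If $n$ is even and $0<\varepsilon\le1$, there is $\Theta$ with two elements such that
\[
\inf_{\widetilde\theta}\ \sup E\ell(\widetilde\theta)\ge c\,\Psi(\varepsilon),
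\]
the supremum being over the laws satisfying {\rm(R.0)} and $\min_\Theta\ell\le\varepsilon$.
\item[(iii)] Replace the Cox model, in {\rm(i)} and in \eqref{loss}, by the proportional odds model $S_i=1/(1+e^{\theta_i}\Lambda)$. Then {\rm(i)} holds with the lower bound $c\sqrt{k/(n\log(en/k))}$.
\end{enumerate}
\end{theorem}

We shall see in \eqref{tail} that $\ell\le2\ell_L+2e^{-L}$. Taking $L=\log(e/\eta)$ shows that the factor $L$ in \eqref{main} cannot be replaced by $o(L)$ either.

\section{Choice of the divergence}\label{S4}

Condition (R.1) is also necessary for Theorem \ref{Th1}.

\begin{theorem}\label{Th3}
Suppose that {\rm(R.1)} fails. For every odd $n\ge3$ there are $\Theta=\{\theta,\alpha\}$, with equal weights, and a law satisfying {\rm(R.0)}, such that $\ell(\theta)\le1/n$, $\ell_1(\alpha)\ge c$ for a universal $c>0$, and $\alpha$ minimizes $\Upsilon$ almost surely.
\end{theorem}

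The power divergences used by \cite{Cherfi} have $x\phi''(x)=x^{\gamma-1}$, so none of them satisfies (R.1). For $\gamma=0$ and without thinning, \eqref{T} is $\log[\mathrm{PL}(\alpha)/\mathrm{PL}(\theta)]$, where $\mathrm{PL}$ is the partial likelihood. When the model is correct, our method applies to this choice too.

\begin{theorem}\label{Th4}
Assume {\rm(R.0)} with $\lambda_i=e^{\theta_i}\mu$ for all $i$. There is a universal $c>0$ such that, for every $\alpha\in\R^n$ with $\ell(\alpha)>0$,
\[
E\sqrt{\frac{\mathrm{PL}(\alpha)}{\mathrm{PL}(\theta)}}\le\exp\left(-\frac{c\,n\,\ell(\alpha)}{\log(4/\ell(\alpha))}\right).
\]
\end{theorem}

This is a finite sample, nonlocal counterpart of the efficiency of the partial likelihood. The logarithm cannot be dropped. Otherwise the maximum partial likelihood choice between two candidates would have risk $O(1/n)$, contrary to Theorem \ref{Th2}(i) with $k=1$.

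\section{Examples}\label{S5}

Uncountable and unbounded models reduce to Theorem \ref{Th1}. Let $(\Theta_m)$ be countably many subsets of $\R^n$, with weights such that $\sum_me^{-\Delta_m}\le1$. Let $V_m\ge1$ bound the Vapnik--Chervonenkis dimension of the class of sets $\{(i,j,z):\theta_i-\theta_j>z\}$, $\theta\in\Theta_m$.

\begin{corollary}\label{Cor}
Under {\rm(R.0)} and {\rm(R.1)}, one can choose $\Theta\subset\bigcup_m\Theta_m$ and $\Delta$, depending only on the $\Theta_m$, $V_m$ and $\Delta_m$, so that \eqref{main} holds with
\[
\eta=\inf_m\Bigl[\inf_{\Theta_m}\ell+\frac{V_m\log n+\Delta_m}n\Bigr]+\frac un .
\]
\end{corollary}

\noindent\emph{Linear and sparse regression.} For linear predictors in $d$ variables one may take $V=d$. To select among $p$ variables, give a support of size $s\ge1$ the weight $s\log(2p)$. The complexity term is then of order $s\log(np)/n$. No condition is needed on the design or on the size of the coefficients.

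\smallskip
\noindent\emph{Nonparametric regression.} By \eqref{formula} below, $H_t^2(e^a\mu,e^{a'}\mu)\le(a-a')^2/8$. Apply \eqref{bounded} to a sup-norm net of a H\"older ball of smoothness $s$ on $[0,1]^d$. Up to a constant depending only on the ball, $\phi$ and $\beta$, the risk is at most the smallest loss in the ball plus $n^{-2s/(2s+d)}$, whatever the baseline and the censoring times.

\smallskip
\noindent\emph{Contamination.} Suppose that all but $\varepsilon n$ subjects follow a Cox model with parameter $\theta$, the others having arbitrary covariates and lifetime densities. Then $\ell(\theta)\le\varepsilon$. The same holds if each lifetime law is contaminated with probability $\varepsilon$, in its main body or in its tail.

\smallskip
\noindent\emph{Quadratic loss.} Suppose that the subjects of a set $I$ have hazard rates $e^{\theta_i}\mu$. Suppose also that, for some $t_0$, they satisfy $y_i\ge t_0$ and $e^{-B}\le e^{\theta_i}\Lambda(t_0)<1$. Then, for all $\alpha$,
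\begin{equation}\label{L2}
\inf_{z\in\R}\frac1n\sum_{i\in I}\min\{1,(\alpha_i-\theta_i-z)^2\}\le C_B\,\ell_1(\alpha).
\end{equation}
Indeed, keeping only $\one\{X_i\le t_0\}$ decreases the Hellinger distance, and the increasing function $x\mapsto\sqrt{1-\exp(-e^x)}$ has a derivative bounded away from zero on $[-B-1,1]$.

\section{Concluding remarks}

Dual divergences give the Cox model a general theory of robust estimation, with no model for the baseline and at an exactly logarithmic price in the worst case. The loss refers to the observed subjects and their censoring times. We have not optimized the constants, we make no claim of asymptotic efficiency, and we do not provide a fast algorithm for \eqref{est}. The exact price of the baseline in other transformation models remains open, since Theorem \ref{Th2}(iii) is only a lower bound.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants, depending at most on $\phi$ and $\beta$, which may change from line to line. For probability vectors put $d^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. If $\rho=\sum_i\sqrt{p_iq_i}$, then $d^2=2(1-\rho)\le2(1-\rho^2)$. Hence
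\begin{equation}\label{proj}
d^2(p,q)\le2\sum_i(\sqrt{p_i}-z\sqrt{q_i})^2\qquad\text{for all }z\in\R .
\end{equation}

\subsection{Two preliminary lemmas}
The first lemma is an elementary case of the relation between Hellinger distances and Hellinger processes, see \cite{JS}.

\begin{lemma}\label{L1}
Let $\lambda,\lambda'$ be hazard rates, at least one of them locally integrable, with survival functions $S,S'$. Put $H_t=H_t(\lambda,\lambda')$ and $a(t)=\int_0^t(\sqrt\lambda-\sqrt{\lambda'})^2$. For $t\le y$:
\begin{enumerate}
\item[(a)] $\frac12(\sqrt{S(t)}-\sqrt{S'(t)})^2\le H_t^2\le\min\{H_y^2,a(t)/2\}$;
\item[(b)] $H_y^2\le2H_t^2+2S(t)$;
\item[(c)] if $X$ has hazard rate $\lambda$ and $M=E[a(X\wedge y)\wedge1]$, then
\[
M/6\le H_y^2\le5M\le5\int_0^yS\dd a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $r=\sqrt{SS'}$ satisfies $1-r(t)=\frac12\int_0^t(\lambda+\lambda')r$. Therefore
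\begin{equation}\label{formula}
H_t^2=1-r(t)-\int_0^t\sqrt{\lambda\lambda'}\,r=\frac12\int_0^t(\sqrt\lambda-\sqrt{\lambda'})^2\,r .
\end{equation}
This gives the upper bounds in (a). The lower bound is the contribution of the censored outcome. Formula \eqref{formula} also gives $H_y^2\le H_t^2+r(t)$. Since
\[
r(t)\le S(t)+\sqrt{S(t)}\,\bigl|\sqrt{S(t)}-\sqrt{S'(t)}\bigr|\le\tfrac32S(t)+H_t^2,
\]
(b) follows.

Let $t_1=\sup\{t\le y:a(t)\le1\}$, so that $M=\int_0^{t_1}S\dd a$. On $[0,y]$ we have $S\le S+S'\le2r+2H_y^2$, whence $M\le4H_y^2+2H_y^2$. Conversely, the bound on $r$ gives $H_{t_1}^2\le\frac34M+\frac12H_{t_1}^2$, so $H_{t_1}^2\le\frac32M$. If $t_1<y$, then $a(t_1)=1$ and $S(t_1)\le M$, and (b) gives $H_y^2\le5M$.
\end{proof}

By (a) and (b), for every $\alpha$,
\begin{equation}\label{tail}
\ell_L(\alpha)\le\ell(\alpha)\le2\ell_L(\alpha)+2e^{-L}.
\end{equation}

\begin{lemma}\label{Lstep}
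Assume {\rm(R.1)}. There are $\gamma,c,C>0$, depending only on $\phi$, with the following property. Let $p=p_A^\theta$, $q=p_A^\alpha$ and $h_j=h_A(\theta,\alpha,j)$. For every probability vector $\pi$ on $A$,
\begin{align}
\sum_j\pi_j(e^{\gamma h_j}-1)&\le C\,d^2(\pi,p),\label{null}\\
\sum_j\pi_j(e^{-\gamma h_j}-1)&\le C\,d^2(\pi,q)-c\,d^2(p,q).\label{power}
\end{align}
\end{lemma}

\begin{proof}
There are $c_0,C>0$ such that, for all $x>0$,
\begin{equation}\label{phi}
|\phi^\#(x)|\le C|\sqrt x-1|,\quad \phi(x)\ge c_0(\sqrt x-1)^2,\quad \phi^\#(x)-\phi'(x)\ge c_0\phi^\#(x)^2 .
\end{equation}
Near $x=1$ this follows from $\phi''(1)>0$. Away from $1$, the function $\phi^\#$ is bounded, $\phi(x)\ge c|x-1|$ by convexity, and $\phi^\#(x)-\phi'(x)=\int_1^x(z-1)\phi''(z)\dd z$ is bounded away from zero.

Let $r$ be a probability vector and $0\le V\le C$. Let $\xi$ satisfy $|\xi_j|\le C$, $\sum r_j\xi_j=0$ and $\sum r_j\xi_j^2\le CV$. Then $W=\xi-c_0V$ is bounded and $\sum r_jW_j^2\le CV$. Write $\pi_j=r_j+2\sqrt{r_j}\,\epsilon_j+\epsilon_j^2$ with $\epsilon_j=\sqrt{\pi_j}-\sqrt{r_j}$. The Cauchy--Schwarz inequality gives
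\[
\sum\pi_jW_j\le-c_0V+C\sqrt V\,d(\pi,r)+Cd^2(\pi,r)\le-\tfrac12c_0V+Cd^2(\pi,r).
\]
Also $\sum\pi_jW_j^2\le CV+Cd^2(\pi,r)$. As $e^x-1\le x+x^2$ for $|x|\le1$, a small enough $\gamma$ gives
\begin{equation}\label{gen}
\sum\pi_j(e^{\gamma W_j}-1)\le Cd^2(\pi,r)-\tfrac14\gamma c_0V .
\end{equation}

Put $b_j=\phi^\#(p_j/q_j)$. For \eqref{null}, take $r=p$, $\xi_j=\sum p_ib_i-b_j$ and $V=\sum p_ib_i^2$. By \eqref{phi},
\[
h_j=\xi_j-\sum_ip_i(\phi^\#-\phi')(p_i/q_i)\le W_j .
\]
For \eqref{power}, take $r=q$, $\xi_j=b_j-\sum q_ib_i$ and $V=d^2(p,q)$. By \eqref{phi}, $\sum q_jb_j^2\le CV$ and $-h_j=\xi_j-\sum q_i\phi(p_i/q_i)\le W_j$. In both cases \eqref{gen} concludes.
\end{proof}

\subsection{Proof of Theorem \ref{Th1}}
Fix $\theta,\alpha\in\R^n$ and a baseline $\mu$. Put
\begin{gather*}
w_i=e^{\theta_i},\qquad v_i=e^{\alpha_i},\qquad m_i=w_i\mu,\qquad a_i(t)=\int_0^t(\sqrt{\lambda_i}-\sqrt{m_i})^2,\\
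D_i=H_{y_i}^2(\lambda_i,m_i),\qquad D=\sum_iD_i .
\end{gather*}
Run the thinning for the pair $(\theta,\alpha)$. The law of the recorded sequence is the same as for $(\alpha,\theta)$. Let $P$ be the joint law of the data and the draws, and let $A_t$ be the active set just before $t$. Omitting $t$ from the notation, put
\[
\lambda_A=\sum_{i\in A_t}\lambda_i,\qquad \pi_i=\lambda_i/\lambda_A,\qquad p=p^\theta_{A_t},\qquad q=p^\alpha_{A_t}.
\]
Times at which $\lambda_A=0$ contribute nothing to the integrals involving $\pi$. Define
\[
J_i(\alpha)=\int\one\{i\in A_t\}\bigl(\sqrt{\lambda_i}-\sqrt{\lambda_Aq_i}\bigr)^2\dd t,\qquad
J(\alpha)=\sum_iJ_i(\alpha)=\int\lambda_A\,d^2(\pi,q)\dd t,
\]
and define $J_i(\theta)$ and $J(\theta)$ with $p$ in place of $q$.

In the filtration generated by the observations and the draws, the recorded failures form a point process with marks $(j,j',j'')\in A_t^3$ and intensity $\lambda_jp_{j'}q_{j''}$. In particular $E\int\lambda_A\dd t\le n$. For a bounded predictable function $W$ of the time and the mark, let $\sum W$ be its sum over the recorded failures, and let
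\[
\langle W\rangle=\int\sum_{j,j',j''\in A_t}W\,\lambda_jp_{j'}q_{j''}\dd t .
\]
The variable $\exp(\sum W-\langle e^W-1\rangle)$ is the terminal value of a nonnegative local martingale starting at $1$, see \cite{ABGK}. Its mean is therefore at most $1$.

Let $Q$ be any probability with a bounded density with respect to $P$, and put $K=E_Q\log(\mathrm dQ/\mathrm dP)$. The Gibbs variational inequality states that
\begin{equation}\label{gibbs}
E_QY\le K+\log Ee^Y,\qquad\text{with equality if }\mathrm dQ\propto e^Y\mathrm dP .
\end{equation}
It yields
\begin{equation}\label{key}
E_Q\sum W\le K+E_Q\langle e^W-1\rangle .
\end{equation}

The next lemma is the step where thinning is needed.

\begin{lemma}\label{LA}
$E_QJ(\theta)\le18K+120D$.
\end{lemma}

\begin{proof}
Let $m_A=\sum_{i\in A_t}m_i$, so that $m_i=m_Ap_i$. When $\lambda_A>0$, put $r=\min(1,\lambda_A/m_A)$. If $r=1$, apply \eqref{proj} to $(\pi,p)$ with $z^2=m_A/\lambda_A$. If $r<1$, apply it to $(p,\pi)$ with $z^2=r$. In both cases
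\[
\lambda_A\,d^2(\pi,p)\le2r\sum_{i\in A_t}(\sqrt{\lambda_i}-\sqrt{m_i})^2,\qquad rm_i\le\lambda_Ap_i .
\]
Split the sum according to the deterministic set $B_t=\{i:a_i(t)\ge1\}$. This gives $J(\theta)\le2U+2\Gamma$, where
\[
U=\sum_i\bigl(a_i(Z_i)\wedge1\bigr),\qquad \Gamma=\int\sum_{i\in A_t\cap B_t}(\lambda_i+\lambda_Ap_i)\dd t .
\]

Take $W=-\frac12(\one\{j\in B_t\}+\one\{j'\in B_t\})$. A subject occurs in the mark of at most one recorded failure, and if it then belongs to $B_t$, we have $a_i(Z_i)\ge1$. Hence $\sum W\ge-U$. Moreover $\langle e^W-1\rangle\le\langle W\rangle/2=-\Gamma/4$. By \eqref{key}, $E_Q\Gamma\le4K+4E_QU$.

The terms of $U$ are independent and lie in $[0,1]$. By Lemma \ref{L1}(c), their means are at most $6D_i$. So $\log Ee^U\le12D$, and $E_QU\le K+12D$ by \eqref{gibbs}. The lemma follows.
\end{proof}

Let $\kappa=1/320$ and $\tau_i=y_i\wedge\inf\{t:w_i\Lambda(t)\ge\kappa\}$, so that $\Lambda(\tau_i)=\min\{\Lambda(y_i),\kappa/w_i\}$. For a bounded measurable function $\sigma\ge0$, put
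\[
e_i(\sigma)=\int_0^{\Lambda(\tau_i)}\bigl(\sqrt{w_i}-\sqrt{v_i\sigma(z)}\bigr)^2\dd z,\qquad
\cE(\alpha)=\inf_\sigma\sum_i\bigl(e_i(\sigma)\wedge1\bigr).
\]
The deterministic quantity $\cE(\alpha)$ measures how well $\alpha$ can fit the early part of the lifetimes.

\begin{lemma}\label{LB}
For a universal constant $C$,
\[
\cE(\alpha)\le C\bigl(D+K+E_QJ(\theta)+E_QJ(\alpha)\bigr).
\]
The same holds without thinning, that is, when $A_t$ is the ordinary risk set.
\end{lemma}

\begin{proof}
Under the hazard rate $m_i$, a lifetime exceeds $\tau_i$ with probability at least $e^{-\kappa}$. Lemma \ref{L1}(c) therefore gives
\begin{equation}\label{early}
a_i(\tau_i)\wedge1\le7D_i .
\end{equation}
We split the subjects into three deterministic sets.

Let $I_1=\{i:a_i(\tau_i)>\kappa\}$. By \eqref{early}, $|I_1|\le7D/\kappa$. For $i\notin I_1$,
\[
\int_0^{\tau_i}\lambda_i\le2a_i(\tau_i)+2\int_0^{\tau_i}m_i\le4\kappa .
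\]

Let $I_2$ consist of those $i\notin I_1$ which, with $Q$-probability more than $1/4$, occur in a mark during $[0,\tau_i]$. Let $3W$ be the number of entries $i$ of the mark $(j,j',j'')$ such that $i\in I_2$ and $t\le\tau_i$. Then $E_Q\sum W\ge|I_2|/12$ and $e^W-1\le2W$. Since $\lambda_Ap_i\le2\lambda_i+2(\sqrt{\lambda_i}-\sqrt{\lambda_Ap_i})^2$, and similarly for $q_i$,
\[
3\langle W\rangle=\sum_{i\in I_2}\int_0^{\tau_i}\one\{i\in A_t\}(\lambda_i+\lambda_Ap_i+\lambda_Aq_i)\dd t\le20\kappa|I_2|+2J(\theta)+2J(\alpha).
\]
By \eqref{key} and the choice of $\kappa$,
\[
|I_2|\le24K+32E_Q[J(\theta)+J(\alpha)].
\]
Without thinning the mark reduces to $j$, and the same bounds hold.

Let $I_3$ be the remaining subjects. For $i\in I_3$ and $t\le\tau_i$, we have $Q(i\in A_t)\ge3/4$. Put $s_t=\lambda_A/\sum_{l\in A_t}v_l$, with $s_t=0$ if $A_t$ is empty. Thus $\lambda_Aq_i=v_is_t$ on $A_t$. Let $s^*(t)$ be the smallest median of $s_t$ under $Q$. It is a finite measurable function of $t$.

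The map $s\mapsto(\sqrt{\lambda_i(t)}-\sqrt{v_is})^2$ decreases and then increases. Hence it is at least its value at $s^*(t)$ throughout one of the sets $[0,s^*(t)]$ and $[s^*(t),\infty)$. Each of these sets contains $s_t$ with $Q$-probability at least $1/2$. Intersecting with $\{i\in A_t\}$ leaves probability at least $1/4$. By Fubini's theorem,
\[
\int_0^{\tau_i}(\sqrt{\lambda_i}-\sqrt{v_is^*})^2\le4E_QJ_i(\alpha),
\]
and consequently
\begin{equation}\label{med}
\int_0^{\tau_i}(\sqrt{m_i}-\sqrt{v_is^*})^2\le2a_i(\tau_i)+8E_QJ_i(\alpha),\qquad i\in I_3 .
\end{equation}

Let $\Lambda^{-1}(z)=\inf\{t:\Lambda(t)\ge z\}$. Put $\sigma=(s^*/\mu)\circ\Lambda^{-1}$ where this is defined, and $\sigma=0$ elsewhere. We have $\Lambda^{-1}(\Lambda(t))=t$ for $\mathrm d\Lambda$-almost every $t$. The substitution $z=\Lambda(t)$ then shows that $e_i(\sigma)$ is at most the left side of \eqref{med}. Truncating $\sigma$ at $\max_iw_i/v_i$ makes it bounded and increases no $e_i(\sigma)$. With \eqref{early}, we obtain
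\[
\cE(\alpha)\le|I_1|+|I_2|+14D+8E_QJ(\alpha).\qedhere
\]
\end{proof}

We now extend the fit to later times.

\begin{lemma}\label{LC}
For a universal constant $C$ and all $L\ge1$,
\[
n\ell_L(\alpha)\le C\bigl(D+L\,\cE(\alpha)\bigr),\qquad
n\ell(\alpha)\le C\bigl(D+e^{\osc\theta}\cE(\alpha)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ and write $e_i=e_i(\sigma)$. Let $k=(L+2)/\kappa$, and consider the baseline $\nu(t)=\mu(t)\sigma(\Lambda(t)/k)$. Put $t_i=y_i^L\wedge\inf\{t:w_i\Lambda(t)\ge L+2\}$. Then $\Lambda(t_i)/k\le\Lambda(\tau_i)$, so
\[
\int_0^{t_i}(\sqrt{m_i}-\sqrt{v_i\nu})^2=k\int_0^{\Lambda(t_i)/k}\bigl(\sqrt{w_i}-\sqrt{v_i\sigma(z)}\bigr)^2\dd z\le ke_i .
\]
By Lemma \ref{L1}(a) and the triangle inequality, $H^2_{t_i}(\lambda_i,v_i\nu)\le2D_i+2k(e_i\wedge1)$.

If $t_i<y_i^L$, then $S_i(t_i)\ge e^{-L}$, while the survival probability under $m_i$ is $e^{-L-2}$. Lemma \ref{L1}(a) gives $(1-e^{-1})^2S_i(t_i)\le2D_i$, so $S_i(t_i)\le6D_i$. Using Lemma \ref{L1}(b) in this case, we get for every $i$
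\[
H^2_{y_i^L}(\lambda_i,v_i\nu)\le16D_i+4k(e_i\wedge1).
\]
This proves the first inequality.

For the second, let $w_-=\min_iw_i$ and $w_+=\max_iw_i$. Take
\[
\psi(z)=\frac{\kappa}{w_+}(1-e^{-w_-z}),\qquad \nu(t)=\mu(t)\,\sigma(\psi(\Lambda(t))).
\]
Then $\psi(\Lambda(y_i))\le\Lambda(\tau_i)$ and $e^{-w_iz}\le\kappa^{-1}e^{\osc\theta}\psi'(z)$. By Lemma \ref{L1}(c),
\[
H^2_{y_i}(m_i,v_i\nu)\le5\int_0^{\Lambda(y_i)}e^{-w_iz}\bigl(\sqrt{w_i}-\sqrt{v_i\sigma(\psi(z))}\bigr)^2\dd z\le5\kappa^{-1}e^{\osc\theta}e_i .
\]
The left side is also at most $1$, and the triangle inequality concludes.
\end{proof}

We can now prove the theorem. Apply \eqref{key} to $W=\gamma h_{A_t}(\theta,\alpha,j)$. By \eqref{null} and Lemma \ref{LA},
\[
\gamma E_Q\widetilde T(\theta,\alpha)\le K+CE_QJ(\theta)\le C_1(K+D).
\]
Next apply it to $W=-\gamma h_{A_t}(\alpha,\theta,j)$. Use \eqref{power} with $p$ and $q$ exchanged, the inequality $d^2(p,q)\ge\frac12d^2(\pi,q)-d^2(\pi,p)$, and Lemmas \ref{LA} and \ref{LB}. This gives
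\[
-\gamma E_Q\widetilde T(\alpha,\theta)\le K+CE_QJ(\theta)-cE_QJ(\alpha)\le C_1(K+D)-c\,\cE(\alpha).
\]
Here $C_1$ depends only on $\phi$. Let $\beta\ge\beta_0=C_1/\gamma$, and divide both inequalities by $\gamma\beta$. The variables $\widetilde T$ take finitely many values, so in each inequality we may choose the $Q$ which gives equality in \eqref{gibbs}. By the conditional Jensen inequality we may then replace $\widetilde T$ by $T$. We obtain
\begin{equation}\label{mgf}
Ee^{T(\theta,\alpha)/\beta}\le e^D,\qquad Ee^{-T(\alpha,\theta)/\beta}\le e^{D-c\,\cE(\alpha)} .
\end{equation}

Let $\theta\in\Theta$. By Markov's inequality and a union bound, with probability at least $1-2e^{-u}$, all $\alpha\in\Theta$ satisfy
\[
T(\theta,\alpha)\le\beta\bigl(D+\Delta(\alpha)+u\bigr),\qquad
T(\alpha,\theta)\ge\beta\bigl(c\,\cE(\alpha)-D-\Delta(\alpha)-u\bigr).
\]
On this event $\Upsilon(\theta)\le\beta(D+\Delta(\theta)+u)$, and
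\[
\Upsilon(\widehat\theta)\ge T(\widehat\theta,\theta)-\beta\Delta(\theta)+\beta\Delta(\widehat\theta)\ge\beta\bigl(c\,\cE(\widehat\theta)-D-\Delta(\theta)-u\bigr).
\]
By \eqref{est}, $\cE(\widehat\theta)\le C(D+\Delta(\theta)+u)$. Choose $\mu$ so that $D\le n\ell(\theta)+1$. Lemma \ref{LC} then gives \eqref{bounded}. If $\theta$ attains the infimum defining $\eta$ within $1/n$, it also gives the second part of \eqref{main}. The first part is trivial for $\eta\ge1$. For $\eta<1$ it follows from \eqref{tail} with $L=\log(e/\eta)$. \qed

\subsection{Proof of Theorem \ref{Th2}}
Both models have the form $P(X_i\le t)=F(\theta_i+\log\Lambda(t))$, with $F(x)=1-\exp(-e^x)$ or $F(x)=e^x/(1+e^x)$. For $b\in\R$ put
\[
\omega(b)=\inf_{x}\,[1-F(x)+F(x-b)]\le1,\qquad \iota(b)=\int F(x-b)\dd F(x).
\]
For two subjects with $\theta_1-\theta_2=b$, $\iota(b)$ is the probability that the second one fails first. Let $n=2kN$, and fix $b$ with $\iota=\iota(b)\le1/16$. Write $\omega=\omega(b)$, which is positive.

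\smallskip
\noindent\emph{Claim.} There are $\Theta$ with $2^k$ elements and a finite set of laws over which every estimator has maximal risk at least $\omega/300$. These laws satisfy $\min_\Theta\ell\le5\iota$. If $4N\iota<1$, they belong to the model, with parameter in $\Theta$.

\smallskip
\noindent\emph{The prior.} Form $kN$ pairs of subjects, grouped into $k$ blocks of $N$ pairs. Let all censoring times equal $kN$. Under the \emph{reference law}, the two lifetimes of pair $r$ lie in $(r-1,r)$. Their distribution functions are $F(g(t))$ and $F(g(t)-b)$, where $g$ is a smooth increasing bijection of this interval onto $\R$.

Partition each interval into finitely many subintervals, called cells. Call a pair \emph{ordered} if the cell of its first lifetime is strictly before that of the second. Take the cells so small that each pair is unordered with probability at most $2\iota$. For a given block, let $\Omega$ be the event that at most $4N\iota$ of its pairs are unordered. By Markov's inequality, $\Omega$ has reference probability at least $1/2$.

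Give the blocks independent uniform bits. A block with bit $0$ has the reference law. For a block with bit $1$, draw the cells of its subjects from the reference law conditioned on $\Omega$. Then give each subject its reference law conditioned on its cell. This defines a prior on finitely many laws, all satisfying (R.0).

Given the bit $1$, the marginal law of a block is the reference law conditioned on $\Omega$. The blocks are independent. Hence, as in the lemma of \cite{Assouad}, any guess of a bit is wrong with probability at least $1/4$.

\smallskip
\noindent\emph{The cost of a wrong guess.} Let $\alpha\in\R^n$. Consider a pair with coordinates $\alpha_1,\alpha_2$, and put $b'=\alpha_1-\alpha_2$. Say that the pair votes $1$ if $\omega(b')<\omega/4$, and $0$ otherwise. We bound its contribution to $n\ell(\alpha)$ for an arbitrary baseline.

Suppose that the bit is $1$, the pair is ordered, and it votes $0$. Let $t_0$ separate the two cells, and let $x=\alpha_1+\log\Lambda(t_0)$. Keeping only the indicators of failure by $t_0$, we see that the pair contributes at least
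\[
1-\sqrt{F(x)}+1-\sqrt{1-F(x-b')}\ge\omega(b')/2\ge\omega/8 .
\]

Suppose that the bit is $0$ and the pair votes $1$. Choose $x$ with $1-F(x)+F(x-b')<\omega/4$. If an event has probabilities $p$ and $q$ under two laws, their squared Hellinger distance is at least $\frac12(\sqrt p-\sqrt q)^2\ge p/4-q/2$. If $\alpha_1+\log\Lambda(t_0)=x$ for some $t_0\le kN$, apply this to $\{X_1>t_0\}$ and to $\{X_2\le t_0\}$. Their true probabilities add up to at least $\omega$, so the contribution is at least $\omega/8$. If there is no such $t_0$, the event $\{X_2\le kN\}$ has true probability $1$ and fitted probability less than $\omega/4$. The same bound follows.

Guess the bit of each block by a majority vote. In a block with bit $1$, at most $N/4$ pairs are unordered. So a wrong guess contributes at least $N\omega/32$ to $n\ell(\alpha)$. The Bayes risk of any estimator is therefore at least $(k/4)(N\omega/32)/n=\omega/256$.

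\smallskip
\noindent\emph{The candidates.} Let $R$ be large. To each bit vector attach the following $\theta$. The first subject of pair $r$ has coordinate $-rR$. The second has coordinate $-rR-b$ if the bit is $0$, and $-rR-R/2$ if it is $1$. These vectors form $\Theta$.

Fix a law in the support of the prior, and let $\theta$ be attached to its bits. Set aside the unordered pairs of the blocks with bit $1$. The other subjects form groups living on disjoint successive intervals. A group is either a pair with bit $0$ on its unit interval, or a single subject with bit $1$ on its cell. The first subject $i$ of a group has distribution function $F\circ g_i$, where $g_i$ is a smooth increasing bijection of that interval onto $\R$.

Set $\log\Lambda=g_i-\theta_i$ on $\{|g_i|\le R/5\}$. From one group to the next, $-\theta_i$ increases by at least $R/2$. So linear interpolation, starting from $\Lambda(0)=0$, extends $\Lambda$ to a nondecreasing absolutely continuous function. For every subject in a group, the fitted and true densities agree on $\{|g_i|\le R/5\}$, and the probability of this set tends to $1$ as $R\to\infty$. Thus $\ell(\theta)\le4\iota+o(1)$, uniformly over our finite set of laws.

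If $4N\iota<1$, no pair is set aside, and we replace each law by the fitted one. The total variation distance between them tends to $0$. By the triangle inequality, $\sqrt{\ell(\alpha)}$ changes by $o(1)$ uniformly in $\alpha$. The claim follows for large $R$.

\smallskip
\noindent\emph{Conclusion.} Put $M=e^b\ge16$. In the Cox model, $\iota=1/(1+M)$ and
\[
\omega=\inf_{z>0}\,[e^{-z}+1-e^{-z/M}]\ge\frac{\log M}{4M},
\]
as one sees by separating $z\le\frac12\log M$ from $z>\frac12\log M$. Taking $M=16N$ gives (i). Taking $k=1$ and $M=16/\varepsilon$ gives (ii).

In the proportional odds model, separating $x\le b/2$ from $x>b/2$ gives $\omega\ge1/(1+\sqrt M)$. Also
\[
\iota\le\int\min(1,e^{x-b})\dd F(x)=\int_0^1\frac{\mathrm dz}{1+Mz}=\frac{\log(1+M)}M .
\]
Taking $M=CN\log(eN)$ with $C$ large gives (iii). \qed

\subsection{Proof of Theorem \ref{Th3}}
Let all $y_i=2$. Let $X_n$ be uniform on $(0,1)$, and let the other subjects have hazard rate $\one\{t>1\}$. For $i<n$ put $\theta_i=0$. Put $\alpha_i=0$ for half of these subjects and $\alpha_i=1$ for the other half. Whatever $\theta_n$ and $\alpha_n$ are, $\ell(\theta)\le1/n$, and \eqref{L2} with $t_0=3/2$ gives $\ell_1(\alpha)\ge c$.

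Subject $n$ fails first and is removed. The later terms of $\widetilde T(\theta,\alpha)$ and $\widetilde T(\alpha,\theta)$ are therefore bounded independently of $\theta_n$ and $\alpha_n$. Fix $x\in(0,1)$. Let $\theta_n,\alpha_n\to-\infty$ in such a way that $p_A^\theta(n)/p_A^\alpha(n)=x$ for $A=\{1,\dots,n\}$. For this $A$, the term $i=n$ of the sum in \eqref{h} tends to $0$, in either order of the arguments. The other terms have limits which do not depend on $x$. Hence, for $\theta_n$ and $\alpha_n$ sufficiently negative, almost surely
\[
T(\theta,\alpha)-T(\alpha,\theta)\ge\phi^\#(1/x)-\phi^\#(x)-C_n=\int_x^{1/x}z\phi''(z)\dd z-C_n,
\]
where $C_n$ does not depend on $x$. The right side is positive for small $x$. Then
\[
\Upsilon(\alpha)=\max\{0,T(\alpha,\theta)\}\le\max\{0,T(\theta,\alpha)\}=\Upsilon(\theta),
\]
as required. \qed

\subsection{Proof of Theorem \ref{Th4}}
Use the notation of the proof of Theorem \ref{Th1}, without thinning. Here $\pi=p$ and $D=J(\theta)=0$. Let $Y=\log[\mathrm{PL}(\alpha)/\mathrm{PL}(\theta)]$. Applying \eqref{key} to $W=\frac12\log(q_j/p_j)$ and to $W=\log(q_j/p_j)$ gives
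\[
E_QY\le2K-E_QJ(\alpha),\qquad E_QY\le K .
\]
Add these inequalities and take $\mathrm dQ\propto e^{Y/2}\mathrm dP$. By Lemmas \ref{LB} and \ref{LC},
\[
\log Ee^{Y/2}=\tfrac12E_QY-K\le-\tfrac14\bigl(K+E_QJ(\alpha)\bigr)\le-c\,n\,\ell_L(\alpha)/L .
\]
For $L=\log(4/\ell(\alpha))$, \eqref{tail} gives $\ell_L(\alpha)\ge\ell(\alpha)/4$. \qed

\subsection{Proof of Corollary \ref{Cor}}
Call $\theta,\alpha\in\Theta_m$ equivalent if they give the same values to $\one\{\theta_i-\theta_j>l/n\}$ for all $i,j$ and all integers $|l|\le3n^2$. There are at most $7n^4$ such triples. By the lemma of \cite{Sauer}, there are at most $(7n^4+1)^{V_m}\le n^{7V_m}$ classes. Put one representative of each class in $\Theta$, with weight $7V_m\log n+\Delta_m$. A vector chosen several times keeps its smallest weight. By Theorem \ref{Th1}, it suffices to show that equivalent vectors satisfy $\ell(\alpha)\le2\ell(\theta)+C/n$.

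Let $A$ be nonempty, and let $j$ maximize $\theta$ on $A$. For $i\in A$ put $f_i=e^{(\theta_i-\theta_j)/2}$ and $g_i=e^{(\alpha_i-\alpha_j)/2}$. Either $|f_i-g_i|\le f_i/n$, or both numbers are at most $e^{-3n/2}$. Since $f_j=1$, it follows that $\sum(f_i-g_i)^2\le2n^{-2}\sum f_i^2$. By \eqref{proj}, $d^2(p_A^\theta,p_A^\alpha)\le4/n^2$.

Fix a baseline $\mu$, and let $\ell^\circ$ and $\ell_L^\circ$ be the losses computed as if the true hazard rates were $e^{\theta_i}\mu$. Under that law and without thinning, $D=J(\theta)=0$ and $EJ(\alpha)\le4/n$. Lemmas \ref{LB} and \ref{LC}, with $Q=P$, give $\ell_L^\circ(\alpha)\le CL/n^2$. Taking $L=n$ in \eqref{tail} gives $\ell^\circ(\alpha)\le C/n$. The triangle inequality, followed by the infimum over $\mu$, yields $\ell(\alpha)\le2\ell(\theta)+C/n$. \qed

\end{document}
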